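# Guaranteed coverage of the trimmed Bayesian bootstrap for the Shapley value in Markovian games

Claude

*Autonomous unpublished manuscript*

**Abstract** The Shapley value of a Markovian game with $k$ states is a known weighted sum of $k$ means, each observed through its own sample. We prove that the Bayesian bootstrap, run independently in each state, gives a confidence interval with guaranteed coverage at all sample sizes and for every $k\ge 2$, after a small change to the data. For the lower limit, each sample receives one extra observation at its known lower bound, and its $\lceil\log_2k\rceil-1$ largest observations are moved to that bound. The upper limit is symmetric. The sample sizes must be independent of the observed values. The underlying inequality holds for arbitrary independent nonnegative samples with finite means. It extends Gaffke's one-sample inequality, recently proved by Vlassis and Thomas, to any number of samples. For fixed $k$, positive variances and a suitable allocation, the interval has asymptotically the least length possible for a distribution-free procedure. We do not know whether moving observations is necessary when $k\ge3$.

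**Keywords** Shapley value · Markovian game · confidence interval · Bayesian bootstrap · stratified sampling

## 1 Introduction

The Shapley value [19] assigns to a player the average of its marginal contributions over all orderings of the players. Mann and Shapley [15] proposed to estimate it from random orderings, and Bachrach *et al.* [3] attached a confidence interval to this estimate through Hoeffding's inequality.

Avrachenkov, Cottatellucci and Maggi [2] studied Markovian games, where an exogenous Markov chain selects the game played at each step. The Shapley value is then a weighted sum over the states. An estimator who can query only the current state ends up with a separate sample from each one, and must merge these samples into a single interval. Two answers are given in [2]. The interval DCI1 applies Hoeffding's inequality to the whole sum. It lets the errors of different states cancel, but ignores their variances. The interval DCI2 adds up one interval per state. It can exploit the variances, but allows no cancellation. The same difficulty arises in static games when sampling is stratified by coalition size, where Hoeffding and empirical Bernstein bounds have been used [14, 5], and in stratified sampling generally [20].

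For a single sample there is now a very satisfactory solution. One appends the smallest possible value to the data, averages with uniform Dirichlet weights as in the Bayesian bootstrap [18], and reads off a quantile. Gaffke [8] conjectured that the resulting lower limit is valid for every distribution and sample size; see also [13]. Vlassis and Thomas [22] proved the conjecture, and Ming *et al.* [16] studied the efficiency of the interval. A corrected version for finite populations appears in [23].

With several samples, the natural step is to add independent Dirichlet averages. For two binary samples this is the melded interval of Fay, Proschan and Brittain [7], who conjectured its validity. Numerical evidence for intervals of this kind calls for caution: the related gamma interval for weighted Poisson sums was recently shown to undercover [24]. Valid intervals can be built by other means, such as explicit corrections to the normal approximation [17, 1] or maximization over the individual means [4]. We know of no published coverage guarantee for sums of Dirichlet averages of arbitrary samples.

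In this article we prove such a guarantee for any number of samples. The price is that the $r_s$ largest observations of sample $s$ are moved to the lower bound, where the integers $r_s$ need only satisfy $\sum_s2^{-r_s}\le2$. The lower limit requires no upper bound on the data, no moment beyond the first, and no optimization over nuisance parameters.

We take from [22] the reduction to two-point distributions and the idea of dominating a product measure by measures on chains. The new ingredients are an inequality which merges two entire chains, and the fact that trimming one observation per sample restores the hypotheses of this inequality. The samples can then be merged along a binary tree.

The article is organized as follows. Sect. 2 describes the model and the tools. Sect. 3 states the main theorem and the confidence interval. Sect. 4 proves the theorem. In Sect. 5 we determine the asymptotic length of the interval and compare it with the intervals of [2]. The proofs of the lemmas and of the asymptotic results are in the appendices.

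A word on notation. Boldface $\mathbf y$ denotes a finite list whose order is irrelevant, $|\mathbf y|$ is its length, and $(\mathbf y,a)$ is the list with $a$ appended. The letters $E,E_1,E_2,\dots$ denote independent standard exponential variables. The $\alpha$-quantile of $W$ is $\inf\{u:\Pr(W\le u)\ge\alpha\}$.

## 2 Markovian Model and Background results

Fix a player and an initial state, and number the states $s=1,\dots,k$. Let $\mathrm{Sh}^{(s)}$ be the player's Shapley value in the static game of state $s$. As explained in [2], its Shapley value in the Markovian game is

$$\mathrm{ShM}=\sum_{s=1}^k\sigma_s\,\mathrm{Sh}^{(s)} .$$

The weights $\sigma_s\ge0$ are the stationary probabilities under the average criterion, and the expected discounted numbers of visits under the discounted criterion. They are known to the estimator. For simple games, $\mathrm{ShM}$ is the Shapley–Shubik index.

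Each state supplies an i.i.d. sequence of *observations* with mean $\mathrm{Sh}^{(s)}$ and values in a known interval $[\underline x_s,\overline x_s]$. The sequences of different states are independent. An observation may be the marginal contribution in one random ordering, or any other bounded unbiased estimate. The estimator uses the first $n_s\ge0$ observations of state $s$.

**Assumption 1** *The vector $(n_1,\dots,n_k)$ is independent of the sequences of observations.*

This covers off-line sampling with fixed sizes. It also covers sampling at each visit up to a given time, because the chain is exogenous. The sizes may further depend on a separate pilot sample.

For a list $\mathbf y$, define the *Dirichlet average*

$$T(\mathbf y)=\frac{\sum_t y_tE_t}{\sum_tE_t}.$$

Averages belonging to different samples always use independent exponentials.

For nonnegative functions we write $\varphi\preceq\chi$ if $\varphi(u)\chi(v)\ge\varphi(v)\chi(u)$ for almost all $u<v$. This is the likelihood ratio order, and it is transitive among positive functions. When one side is fixed, it is preserved by nonnegative combinations on the other. It is also preserved by convolving both sides with a log-concave density [12]. Hence convolutions of positive log-concave densities can be compared factor by factor.

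To avoid degenerate cases we smooth the averages. Given $\varepsilon>0$, let $F[\mathbf y]$ and $f[\mathbf y]$ be the distribution function and the density of $T(\mathbf y)+\varepsilon Z$, where $Z$ is an independent standard normal variable. The following properties belong to the classical theory of B-splines [6, 12]. A short proof is in Appendix A.

**Lemma 1** *The density $f[\mathbf y]$ is positive and log-concave. For a nonempty list $\mathbf y$ and $a\le b$,*

$$F[\mathbf y,a]-F[\mathbf y,b]=\frac{b-a}{|\mathbf y|+1}\,f[\mathbf y,a,b],\tag{1}$$

$$f[\mathbf y,a]\preceq f[\mathbf y,b].\tag{2}$$

*If $a\le\min\mathbf y$ and $b\ge\max\mathbf y$, then*

$$f[\mathbf y,a]\preceq f[\mathbf y]\preceq f[\mathbf y,b].\tag{3}$$

## 3 Randomized bootstrap approach

We first state the main result without reference to games.

**Theorem 1** *Let $X_{st}$, for $1\le s\le k$ and $1\le t\le n_s$, be independent nonnegative random variables with $\mathbb E X_{st}=\mu_s<\infty$. Let $r_1,\dots,r_k$ be nonnegative integers such that*

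$$\sum_{s=1}^k2^{-r_s}\le2.\tag{4}$$

*Form $\mathbf y_s$ from $(X_{s1},\dots,X_{sn_s})$ by replacing the $\min(r_s,n_s)$ largest entries by $0$ and appending one further $0$. Set*

$$K=\Pr\Big(\sum_{s=1}^kT(\mathbf y_s)\le\sum_{s=1}^k\mu_s\ \Big|\ X\Big).$$

*Then $\Pr(K\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.*

We call the replacement of the largest entries *trimming*. For $k\ge2$, condition (4) holds with $r_s=\lceil\log_2k\rceil-1$. Thus one trimmed observation per sample suffices for four samples, and three suffice for sixteen. For $k\le2$ no trimming is needed. The case $k=1$ is the theorem of [22], and the case $k=2$ includes the melded interval for a difference of two proportions.

Now we can define the confidence interval.

**Bootstrap Confidence Interval (BCI)** *Let Assumption 1 hold and let $\delta\in(0,1)$. Choose $r_1,\dots,r_k$ satisfying (4), possibly as functions of the sample sizes. Form $\mathbf y_s^-$ from the sample of state $s$ by replacing its $\min(r_s,n_s)$ largest entries by $\underline x_s$ and appending $\underline x_s$. Form $\mathbf y_s^+$ in the same way, using the smallest entries and $\overline x_s$. Let*

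$$L=\text{the }\tfrac\delta2\text{-quantile of }\sum_s\sigma_sT(\mathbf y_s^-),\qquad U=\text{the }(1-\tfrac\delta2)\text{-quantile of }\sum_s\sigma_sT(\mathbf y_s^+),$$

*with the data held fixed. Then $\Pr(L>\mathrm{ShM})\le\delta/2$ and $\Pr(U<\mathrm{ShM})\le\delta/2$.*

*Proof* Condition on the sample sizes. Subtract $\underline x_s$ from the observations of state $s$, multiply them by $\sigma_s$, and apply Theorem 1. The event $L>\mathrm{ShM}$ implies $K<\delta/2$. The upper limit follows by a change of sign. ∎

*Remark 1* Unvisited states need no special treatment. Strata may also be finer than states, for instance pairs consisting of a state and a coalition size.

*Remark 2* The quantiles may be simulated without loss of coverage, as noted for one sample in [23]. Take for $L$ the $l$th smallest of $M$ independent draws. It exceeds $\mathrm{ShM}$ with conditional probability $\Pr(\mathrm{Bin}(M,K)<l)$, which decreases in $K$. By Theorem 1, the unconditional probability is at most $\int_0^1\Pr(\mathrm{Bin}(M,u)<l)\,du=l/(M+1)$.

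Theorem 1 also gives limits for nonlinear functions of the vector $\mathbf{ShM}\in\mathbb R^P$ of the values of all $P$ players.

**Corollary 1** *Let Assumption 1 and (4) hold. Suppose that the observations of state $s$ are vectors in a known compact set $C_s\subset\mathbb R^P$, with mean equal to the Shapley vector of that state. Let $\Phi:\mathbb R^P\to\mathbb R$ be concave and $\alpha\in(0,1)$. Let $L$ be the infimum of the $\alpha$-quantile of $\Phi(\sum_s\sigma_sT(\mathbf y_s))$ over all lists $\mathbf y_s$ obtained by overwriting at most $r_s$ observations with points of $C_s$ and appending one point of $C_s$. Then $L\le\Phi(\mathbf{ShM})$ with probability at least $1-\alpha$.*

*Proof* Choose $\mathbf w$ such that $\Phi(\mathbf u)\le\Phi(\mathbf{ShM})+\mathbf w\cdot(\mathbf u-\mathbf{ShM})$ for all $\mathbf u$. Apply BCI with $\delta/2=\alpha$ to the scalar products of the observations with $\mathbf w$; the proof for the lower limit works for every $\alpha\in(0,1)$. Its lists arise from an admissible modification, which uses a minimizer of $\mathbf w\cdot\mathbf u$ over $C_s$. Whenever its lower limit is at most $\mathbf w\cdot\mathbf{ShM}$, we have $L\le\Phi(\mathbf{ShM})$. ∎

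For example, one obtains a lower limit for the power of the weakest player without a union bound over the players.

## 4 Merging the samples

In this section we prove Theorem 1. After a classical reduction, each variable takes only two values. The outcome then lies in a finite cube, ordered coordinatewise, and we must bound the probability of an *up-set*, that is, a set closed under raising coordinates.

### 4.1 Interleaving two chains

A *chain* is a sequence $x_0<\dots<x_m$ which goes from the least to the greatest point of the cube, raising one coordinate at each step. We attach to it *tails* $1=t_0\ge t_1\ge\dots\ge t_m\ge0$. For a nonempty up-set $A$, let $t(A)=t_i$, where $x_i$ is the first point of the chain in $A$.

**Definition 1** A random chain with tails *covers* a random point $X$ *with error* $\eta$ if $\Pr(X\in A)\le\mathbb E\,t(A)+\eta$ for every nonempty up-set $A$.

Given the chain, draw an index $I$ with $\Pr(I\ge i)=t_i$. Then $\mathbb E\,t(A)=\Pr(x_I\in A)$. Sections of up-sets are up-sets. Hence, if independent points $X,X'$ are covered with errors $\eta,\eta'$ by independent chains with indices $I,J$, then

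$$\Pr\big((X,X')\in A\big)\le\Pr\big((x_I,x'_J)\in A\big)+\eta+\eta'.\tag{5}$$

Given the two chains, the event on the right is an up-set of the grid $\{0,\dots,m\}\times\{0,\dots,m'\}$. Every increasing lattice path across this grid defines a chain of the product cube. We will choose such a path at random.

A *system* consists of distribution functions $G_0,\dots,G_m$ and $Q_1\ge\dots\ge Q_m$, where each $Q_i$ has a positive density $q_i$. We set $Q_0\equiv1$ and $Q_{m+1}\equiv0$. The tails of the system are $t_i=Q_i(0)$. Write

$$\langle\varphi,\chi\rangle=\int_{-\infty}^{\infty}\varphi(u)\chi(-u)\,du,\qquad \langle\varphi,\chi\rangle_-=\int_{-\infty}^0\varphi(u)\chi(-u)\,du .$$

Consider a second system, marked by primes. We give the vertical edge from $(i,j-1)$ to $(i,j)$ the *value* $\langle G_i,q'_j\rangle$. This is the probability that independent variables with laws $G_i$ and $Q'_j$ have a nonpositive sum. Likewise, the horizontal edge from $(i-1,j)$ to $(i,j)$ has value $\langle G'_j,q_i\rangle$.

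**Lemma 2** *Let $\psi_{ij}\in[0,1]$, for $1\le i\le m$ and $1\le j\le m'$, be nonincreasing in $i$ and nondecreasing in $j$. Put $\psi_{0j}=\psi_{i,m'+1}=1$ and $\psi_{m+1,j}=\psi_{i0}=0$. Let $\eta\ge0$ and suppose that, for $0\le i\le m$ and $1\le j\le m'$,*

$$\langle Q_i-Q_{i+1},q'_j\rangle_-+\psi_{ij}\langle G_i-Q_i,q'_j\rangle+\eta\ \ge\ \psi_{i+1,j}\langle G_i-Q_{i+1},q'_j\rangle.\tag{6}$$

*Suppose that (6) also holds with the systems exchanged and with $\psi'_{ji}=1-\psi_{ij}$ in place of $\psi$. Let $I,J$ be independent indices with the tails of the two systems. Then there is a random increasing lattice path from $(0,0)$ to $(m,m')$ such that, for every nonempty up-set $A$ not containing $(0,0)$,*

$$\Pr\big((I,J)\in A\big)\le\mathbb E\big[\text{value of the edge by which the path enters }A\big]+(m+m'+2)\eta .$$

The proof is in Appendix B. We will apply the lemma with numbers $\psi_{ij}$ of the form

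$$\theta(\varphi,\chi)=\langle\varphi,\chi\rangle_-\big/\langle\varphi,\chi\rangle .$$

Clearly $\theta(\varphi,\chi)+\theta(\chi,\varphi)=1$. Integrating the definition of $\preceq$ over $u<0<v$ shows that $\theta$ is nonincreasing in its first argument. It is therefore nondecreasing in its second.

The first application concerns a single sample. It is a version of the chain domination in [22], with the tails that our argument needs. We prove it in Appendix C.

**Lemma 3** *Consider a list of independent mean-zero variables, each either two-valued or identically zero. Identify each point of its cube with the corresponding list of values. Along a chain, let step $i$ change an entry $-c_i<0$ into $d_i>0$. Then the list is covered, with error $0$, by a random chain with tails*

$$t_i=\Pr\big(T(x_i,-c_i)\le0\big),\qquad i\ge1.$$

### 4.2 Ladders

We now single out the systems which can be merged.

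**Definition 2** A system is a *ladder* if $G_0\ge\dots\ge G_m$, the gaps $p_i=G_i-Q_i$ are positive and integrable for $1\le i\le m$, and

- (i) $p_i\preceq q_i$ for $1\le i\le m$;
- (ii) $G_{i-1}-G_i\preceq p_i$ for $1\le i\le m$;
- (iii) $p_i\preceq Q_i-Q_{i+1}$ for $1\le i<m$.

We write $G*G'$ for the distribution function of an independent sum.

**Lemma 4** *Any two ladders satisfy the hypotheses of Lemma 2, with $\psi_{ij}=\theta(p_i,p'_j)$ and $\eta=2-G_0(0)-G'_0(0)$. Every edge ending at $(i,j)$ has value at most $(G_i*G'_j)(0)$.*

The proof is in Appendix D. Merging uses up the gaps, since the new tails come from $G$ and $G'$ instead of $Q$ and $Q'$. Trimming creates a new gap.

Fix a number $\ell_s$ strictly below all possible values in sample $s$. For a list $\mathbf y$ belonging to that sample, let $\tau\mathbf y$ be obtained by replacing a largest entry by $\ell_s$. The next lemma is proved in Appendix E.

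**Lemma 5** *(a) For a chain of a single sample $s$, in the notation of Lemma 3, the functions $G_i=F[x_i,\ell_s]$ and $Q_i=F[x_i,-c_i]$ form a ladder.*

*(b) Consider a chain of a group of samples, and let $x_i^s$ be the part of $x_i$ in sample $s$. Let $0\le h_s<n_s$ be integers. Then the functions*

$$Q_i=\mathop{\ast}_sF\big[\tau^{h_s}(x_i^s,\ell_s)\big],\qquad G_i=\mathop{\ast}_sF\big[\tau^{h_s+1}(x_i^s,\ell_s)\big]$$

*form a ladder.*

### 4.3 Proof of Theorem 1

Subtract $\mu_s$ from all entries of sample $s$, so that its lower bound becomes $-\mu_s$ and the threshold in $K$ becomes $0$. Every mean-zero law on $[-\mu_s,\infty)$ is a mixture of the point mass at $0$ and of two-point mean-zero laws on that half-line; this is the randomization used in Skorokhod embedding [11]. By conditioning on the mixture components, we may assume that every variable has one of these forms.

If $r_s\ge n_s$, or if sample $s$ is identically zero, then its Dirichlet average is surely nonpositive. Deleting such a sample can only decrease $K$ and preserves (4), so we delete it. If no sample remains, then $K=1$.

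Let $\alpha<1$. Since $K$ is nonincreasing in each observation, $A=\{K\le\alpha\}$ is an up-set. It does not contain the least point, where $K=1$. We may assume that it is nonempty.

Take $\ell_s=-\mu_s-\varepsilon$, where $\varepsilon$ is the smoothing parameter. Below, $o(1)$ refers to $\varepsilon\downarrow0$ with the finite cube held fixed.

By (4) and Kraft's theorem on prefix codes, the samples can be placed at the leaves of a full binary tree, with sample $s$ at depth at most $r_s+1$. For a node $v$, let $h_s(v)$ be the depth of leaf $s$ below $v$.

We claim that the samples below $v$ are covered, with error $o(1)$, by a random chain whose tails are those of a ladder with

$$G_i=\mathop{\ast}_{s\text{ below }v}F\big[\tau^{h_s(v)}(x_i^s,\ell_s)\big].\tag{7}$$

At a leaf, the claim follows from Lemmas 3 and 5(a). Indeed, $T(x_i,-c_i)$ has no atom, so smoothing changes the tails by $o(1)$.

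At an internal node, apply (5), condition on the chains of the two children, and use Lemmas 2 and 4. At the least point of a sample all entries are nonpositive and at least one is negative. Hence $G_0(0)\to1$ for both children, and the new error is $o(1)$. We obtain a covering chain with tails $Q_i(0)$, where

$$Q_i=\mathop{\ast}_{s\text{ below }v}F\big[\tau^{h_s(v)-1}(x_i^s,\ell_s)\big].\tag{8}$$

Since $h_s(v)-1\le r_s<n_s$, Lemma 5(b) shows that (7) and (8) form a ladder. This proves the claim.

Finally, define

$$K_\varepsilon(x)=\Big(\mathop{\ast}_sF\big[\tau^{r_s}(x^s,\ell_s)\big]\Big)(0).$$

At the root, $t_i\le K_\varepsilon(x_i)$ for all $i\ge1$. This follows from (8), because further trimming increases distribution functions. If the root is a leaf, it follows from $Q_i\le G_i$. Therefore

$$\Pr(A)\le\max_{x\in A}K_\varepsilon(x)+o(1).$$

As $\varepsilon\downarrow0$, the sum defining $K_\varepsilon(x)$ converges in law to the sum defining $K(x)$. Since $(-\infty,0]$ is closed, $\limsup K_\varepsilon(x)\le K(x)\le\alpha$ for every $x\in A$. Hence $\Pr(A)\le\alpha$. ∎

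## 5 Comparison with the earlier approaches

We now study the length of BCI. Let $R_s=\sigma_s(\overline x_s-\underline x_s)$, and let $v_s$ be $\sigma_s^2$ times the variance of an observation in state $s$. Let $\widehat{\mathrm{ShM}}$ be the weighted sum of the untrimmed sample means. Define

$$\mathrm{se}^2=\sum_s\frac{v_s}{n_s},\qquad B=\sum_s\frac{(r_s+1)R_s}{n_s}.$$

Fix $\delta$, and let $z$ be the $(1-\delta/2)$-quantile of the standard normal law. The next theorem is proved in Appendix F.

**Theorem 2** *Consider any sequence of games and deterministic sample sizes $n_s\ge1$ along which $B/\mathrm{se}\to0$. The numbers of states and players may vary. Then*

$$L=\widehat{\mathrm{ShM}}-z\,\mathrm{se}+o_P(\mathrm{se}),\qquad U=\widehat{\mathrm{ShM}}+z\,\mathrm{se}+o_P(\mathrm{se}).$$

For example, take equal weights, $n/k$ observations per state, bounded ranges, and variances bounded away from zero. With $r_s=\lceil\log_2k\rceil-1$, the condition is $k\log k=o(\sqrt n)$.

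*Remark 3* The half-length of DCI1 is $\big(\frac12\log(2/\delta)\sum_sR_s^2/n_s\big)^{1/2}$, and $v_s\le R_s^2/4$. Under the condition of Theorem 2, the ratio of the lengths of BCI and DCI1 is thus asymptotically at most $z/\sqrt{2\log(2/\delta)}$. This is about $0.72$ for $\delta=0.05$, and the ratio is smaller when the variances are small. For a fixed number $k$ of states with equal weights, equal sample sizes and equal nondegenerate Bernoulli laws, DCI2 with Clopper–Pearson intervals is asymptotically at least $\sqrt k$ times longer than BCI.

*Remark 4* The cycling scheme of [15] averages over all rotations of a random ordering of the other players and all positions of the target player. It is observed in [2] that a confidence interval for this scheme appears difficult to derive. One complete cycle is an observation in the sense of Sect. 2. Hence BCI applies to independent cycles, and its asymptotic length reflects whatever variance reduction the scheme achieves.

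The standard local asymptotic argument of Hájek and Le Cam [21] shows that this length is optimal. We give the details in Appendix G.

**Theorem 3** *Fix $k$, the $r_s$, and laws of the observations with all $v_s>0$. Let $V=\sum_s\sqrt{v_s}$.*

*(a) With a total of $n$ observations, allocated by means of a pilot sample, BCI is valid for every $n$ and $\sqrt n\,(U-L)\to2zV$ in probability.*

*(b) Consider any procedure which sees only $n$ observations, chooses their states adaptively, and has coverage at least $1-\delta$ for all laws on the given ranges. If, under the fixed laws, its length is at most $c/\sqrt n$ with probability tending to one, then $c\ge2zV$.*

Part (b) allows free access to every state. The allocation in part (a) can be carried out along the trajectory of an irreducible chain, by waiting for the required visits.

## 6 Conclusions

We proved that a sum of Dirichlet averages gives valid confidence limits for a sum of any number of means, provided that each sample is padded once and trimmed according to (4). For Markovian games this yields an interval which exploits both the variances within states and the cancellation between them. Table 1 summarizes the comparison.

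| Interval | Guaranteed coverage | Adapts to variances | Errors cancel across states |
|---|---|---|---|
| DCI1 [2] | yes | no | yes |
| DCI2 [2] | yes | if its components do | no |
| BCI | yes | yes | yes, when $B=o(\mathrm{se})$ |

**Table 1** Features of the intervals available under sampling along the chain.

Two limitations remain. First, we have not proved Theorem 1 with $r_s=0$ when $k\ge3$. We conjecture that it holds, but our argument needs a fresh gap at every level of the tree. Second, when most states have only a few observations, $B$ is not negligible. BCI then remains valid but can be longer than DCI1.

## A Proof of Lemma 1

*Proof* The variable $T(\mathbf y)$ is a linear image of the uniform law on a simplex. Its law is therefore log-concave, and so is its convolution with a normal law, which has a positive density.

Let $n=|\mathbf y|$. Weighting a uniform Dirichlet law by one of its coordinates amounts to duplicating the corresponding entry of the list. This gives

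$$-\frac{\partial}{\partial t}F[\mathbf y,t]=\frac{f[\mathbf y,t,t]}{n+1},\qquad f[\mathbf y]=\frac1n\sum_{l=1}^nf[\mathbf y,y_l].$$

If $t$ is uniform on $[a,b]$, then $T(\mathbf y,t,t)$ has the law of $T(\mathbf y,a,b)$. Hence the first identity gives (1). The second shows that (3) follows from (2).

To prove (2), we may assume by continuity that the entries of $(\mathbf y,a,b)$ are distinct. It suffices to compare the unsmoothed densities. Let $\rho$ be the density of $T(\mathbf y,a,b)$. For $x\in\{a,b\}$, let $\rho_x$ be the density of the average $T'$ of this list with $x$ removed.

In law, $T(\mathbf y,a,b)=x+W(T'-x)$, where $W$ is independent of $T'$ and has density $(n+1)w^n$ on $[0,1]$. Thus, for $u>x$,

$$\rho(u)=(n+1)(u-x)^n\int_u^\infty\frac{\rho_x(t)}{(t-x)^{n+1}}\,dt,$$

with a symmetric formula for $u<x$. Differentiation gives $(n+1)\rho_x(u)=n\rho(u)+(x-u)\rho'(u)$ almost everywhere.

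By Brunn's theorem [9], $\gamma=\rho^{1/n}$ is concave on its support. Let $\Lambda_u$ be its tangent line at $u$. The last identity becomes

$$(n+1)\rho_x(u)=n\,\gamma(u)^{n-1}\Lambda_u(x).$$

Fix $u<v$ inside the support. The expression $\Lambda_u(b)\Lambda_v(a)-\Lambda_v(b)\Lambda_u(a)$, as a function of $(a,b)$, is a constant multiple of $b-a$. At $(a,b)=(u,v)$ it equals $\Lambda_u(v)\Lambda_v(u)-\gamma(u)\gamma(v)$, which is nonnegative by concavity. Hence it is nonnegative whenever $a\le b$. This says that $\rho_b\preceq\rho_a$, which proves (2). ∎

## B Proof of Lemma 2

*Proof* Draw $\omega$ uniformly from $(0,1)$. Let the $i$th horizontal step precede the $j$th vertical step exactly when $\omega<\psi_{ij}$. By the monotonicity of $\psi$, this defines a lattice path. It uses the vertical edge ending at $(i,j)$ with probability $\psi_{ij}-\psi_{i+1,j}$. It uses the horizontal edge ending there with probability $\psi_{i,j+1}-\psi_{ij}$.

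For $1\le i\le m$ and $1\le j\le m'$, define

$$\Pi_{ij}=\psi_{ij}\langle Q_i,q'_j\rangle-\langle Q_i,q'_j\rangle_-,\qquad \Pi'_{ij}=(1-\psi_{ij})\langle Q'_j,q_i\rangle-\langle Q'_j,q_i\rangle_- .$$

Let $W,W'$ be independent with laws $Q_i,Q'_j$. Both full brackets equal $\Pr(W+W'\le0)$. The two half brackets are the probabilities of the parts of this event on which $W'>0$ and $W>0$, respectively. Therefore

$$\Pi_{ij}+\Pi'_{ij}=Q_i(0)Q'_j(0).\tag{9}$$

Extend $\Pi$ by $\Pi_{0j}=Q'_j(0)$ and $\Pi_{m+1,j}=0$ for $0\le j\le m'+1$, and by $\Pi_{i0}=\Pi_{i,m'+1}=0$ for $1\le i\le m$. These values agree with the formula for $\Pi$ at $i=0,m+1$. Through (9), they also agree with the formula for $\Pi'$ at $j=0,m'+1$.

Rearranging (6) and its mirror image gives

$$(\psi_{ij}-\psi_{i+1,j})\langle G_i,q'_j\rangle\ge\Pi_{ij}-\Pi_{i+1,j}-\eta,\tag{10}$$

$$(\psi_{i,j+1}-\psi_{ij})\langle G'_j,q_i\rangle\ge\Pi_{i,j+1}-\Pi_{ij}+Q_i(0)\Pr(J=j)-\eta.\tag{11}$$

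Each left side is the probability of using an edge, times its value. For $i=0$ and $i=m+1$ there is no horizontal edge, and (11) holds with left side $0$.

Let $a_j$ be the least $i$ such that $(i,j)\in A$, with $a_j=m+1$ if there is none. The sequence $a_j$ is nonincreasing, and $a_0\ge1$. The edges entering $A$ are of two kinds:

- horizontal edges ending at $(a_j,j)$, when $1\le a_j\le m$;
- vertical edges ending at $(i,j)$, with $j\ge1$ and $a_j\le i<a_{j-1}$.

The path uses exactly one of them. Add (10) over these vertical edges, of which there are at most $m+1$, and add (11) at $i=a_j$ over all rows. The terms in $\Pi$ sum to

$$\sum_{j=1}^{m'}(\Pi_{a_j,j}-\Pi_{a_{j-1},j})+\sum_{j=0}^{m'}(\Pi_{a_j,j+1}-\Pi_{a_j,j})=\Pi_{a_{m'},m'+1}-\Pi_{a_0,0}=0.$$

Apart from at most $m+m'+2$ terms $-\eta$, what remains on the right is $\sum_jQ_{a_j}(0)\Pr(J=j)=\Pr((I,J)\in A)$. ∎

## C Proof of Lemma 3

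*Proof* Along a chain, let $W_i$ be the sum of the entries of $x_i$, each multiplied by an independent standard exponential. Let $G_i$ be its distribution function. Let $Q_i$ be the distribution function of $W_i-c_iE$, which has the same law as $W_{i-1}+d_iE$.

The proposed tail $t_i$ equals $Q_i(0)$, because normalizing by the sum of the exponentials does not change signs. In particular, entries which are identically zero may be ignored.

The density $q_i$ is positive and log-concave. The elementary formulas for convolution with an exponential give

$$G_i-Q_i=-c_iq_i,\qquad G_{i-1}-Q_i=d_iq_i.\tag{12}$$

Moreover $q_i\preceq q_{i+1}$. Indeed, the densities of $-c_iE$ and $d_{i+1}E$ are so ordered, and $W_i$ has a log-concave density.

We use induction on the number of two-valued variables. For a single variable, the probability of the upper value is $c/(c+d)=\Pr(dE_1-cE_2\le0)$, as required.

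For more variables, split them into two nonempty groups, apply (5), and condition on the two chains. Put $\psi_{ij}=\theta(q_i,q'_j)$, which has the required monotonicity. We have

$$\psi_{ij}\langle G_i-Q_i,q'_j\rangle=\langle G_i-Q_i,q'_j\rangle_- .$$

For $i\ge1$ this follows from (12). For $i=0$ it holds because $G_0=1$ on $[0,\infty)$.

Thus the left side of (6), with $\eta=0$, equals $\langle G_i-Q_{i+1},q'_j\rangle_-$. By (12), this equals the right side when $i<m$. When $i=m$, it is nonnegative and the right side vanishes. The mirror inequality follows by symmetry.

Hence Lemma 2 applies. The value of each edge is exactly the proposed tail for the corresponding step of the interleaved chain, which completes the induction. ∎

## D Proof of Lemma 4

*Proof* For $0\le i<m$, property (ii) gives

$$G_i-Q_{i+1}=(G_i-G_{i+1})+p_{i+1}\preceq p_{i+1}.\tag{13}$$

For $1\le i<m$, put $\Delta=Q_i-Q_{i+1}$. By (iii) and (13),

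$$p_i\preceq p_i+\Delta=G_i-Q_{i+1}\preceq p_{i+1}.$$

The same holds for the second ladder, so $\psi$ has the required monotonicity. By symmetry, it remains to check (6). Fix $j$ and write $p'=p'_j$ and $q'=q'_j$. Recall that $p'\preceq q'$.

*The case $i=m$.* The right side of (6) vanishes and the left side is nonnegative.

*The case $i=0$.* The left side equals

$$\langle G_0-Q_1,q'\rangle_--\int_0^\infty(1-G_0(u))\,q'(-u)\,du+\eta\ \ge\ \langle G_0-Q_1,q'\rangle_- .$$

By (13), $\theta(G_0-Q_1,q')\ge\theta(p_1,p')=\psi_{1j}$, and (6) follows.

*The case $1\le i<m$.* If $\Delta\equiv0$, then (6) follows from $\psi_{ij}\ge\psi_{i+1,j}$. Otherwise, set

$$\lambda(\chi)=\frac{\langle p_i,\chi\rangle}{\langle p_i+\Delta,\chi\rangle}.$$

The function $\Delta(u)/p_i(u)$ is nondecreasing, while $q'(-u)/p'(-u)$ is nonincreasing. Chebyshev's association inequality for the measure $p_i(u)p'(-u)\,du$ gives

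$$\langle\Delta,q'\rangle\langle p_i,p'\rangle\le\langle\Delta,p'\rangle\langle p_i,q'\rangle,$$

that is, $\lambda(q')\ge\lambda(p')$. We also have $\theta(\Delta,q')\ge\theta(\Delta,p')$ and $\theta(p_i,p')\ge\theta(\Delta,p')$.

Drop $\eta$ from the left side of (6) and divide by $\langle p_i+\Delta,q'\rangle$. We obtain

$$\begin{aligned}
(1-\lambda(q'))\,\theta(\Delta,q')+\lambda(q')\,\theta(p_i,p')
&\ge(1-\lambda(q'))\,\theta(\Delta,p')+\lambda(q')\,\theta(p_i,p')\\
&\ge(1-\lambda(p'))\,\theta(\Delta,p')+\lambda(p')\,\theta(p_i,p')\\
&=\theta(p_i+\Delta,p')\ \ge\ \psi_{i+1,j}.
\end{aligned}$$

This proves (6). The bound on the edge values follows from $Q_i\le G_i$ and $Q'_j\le G'_j$. ∎

## E Proof of Lemma 5

*Proof* (a) Write $\ell=\ell_s$. The lists $(x_i,-c_i)$ and $(x_{i-1},d_i)$ coincide. By (1), both $p_i$ and $G_{i-1}-G_i$ are positive multiples of $f[x_i,-c_i,\ell]$. This gives (ii), and (3) gives (i). Again by (1), $Q_i-Q_{i+1}$ is a positive multiple of $f[x_i,-c_i,d_{i+1}]$, so (2) gives (iii).

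(b) At a given point of the chain, put $\mathbf y_s=\tau^{h_s}(x_i^s,\ell_s)$ and

$$f_s^-=f[\tau\mathbf y_s],\qquad f_s^0=f[\mathbf y_s,\ell_s],\qquad f_s^+=f[\mathbf y_s].$$

The list $(\mathbf y_s,\ell_s)$ equals $(\tau\mathbf y_s,\max\mathbf y_s)$. Hence (3) gives

$$f_s^-\preceq f_s^0\preceq f_s^+.\tag{14}$$

Since $h_s<n_s$, we have $\max\mathbf y_s>\ell_s$. By (1), $F[\tau\mathbf y_s]-F[\mathbf y_s]$ is a positive multiple of $f_s^0$.

Now pass from $G_i$ to $Q_i$ by switching the samples from $\tau\mathbf y_s$ to $\mathbf y_s$ one at a time, in any order. This expresses $p_i$ as a positive combination of convolutions. In each term, the samples already switched contribute $f^+$, the current sample contributes $f^0$, and the others contribute $f^-$. In particular, $p_i$ is positive and integrable. Since $q_i$ is the convolution of the $f_s^+$, property (i) follows from (14).

Next consider one step of the chain. It affects a single sample, say sample $1$. Suppose that a list changes from $(\mathbf z,a)$ to $(\mathbf z,b)$, where $a\le b$. Let $M=\max\mathbf z$, and let $\mathbf z^\circ$ be $\mathbf z$ with one entry $M$ replaced by $\ell_1$. Then

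$$\tau(\mathbf z,a)=(\mathbf z^\circ,\min(a,M)),\qquad\tau(\mathbf z,b)=(\mathbf z^\circ,\min(b,M)).$$

By induction, after any number of applications of $\tau$, the step changes at most one entry and does not lower it. Hence $G_i$ and $Q_i$ are nonincreasing in $i$. We may assume that the step changes $\mathbf y_1$ from $(\mathbf z,a)$ to $(\mathbf z,b)$.

For (ii), use the notation of the point *after* the step. By (1), $G_{i-1}-G_i$ is a nonnegative multiple of the convolution of $f[\tau\mathbf y_1,\min(a,M)]$ with the $f_s^-$, $s\ne1$. By (2),

$$f[\tau\mathbf y_1,\min(a,M)]\preceq f[\tau\mathbf y_1,\max\mathbf y_1]=f_1^0 .$$

Expand $p_i$ by switching sample $1$ *first*. In every term its factor is then $f_1^0$ or $f_1^+$. Comparing factor by factor with (14) proves (ii).

For (iii), use the notation of the point *before* the step. By (1), $Q_i-Q_{i+1}$ is a nonnegative multiple of the convolution of $f[\mathbf y_1,b]$ with the $f_s^+$, $s\neq1$. By (2), $f_1^0\preceq f[\mathbf y_1,b]$. Expand $p_i$ by switching sample $1$ *last*. In every term its factor is then $f_1^-$ or $f_1^0$, and (14) proves (iii). ∎

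## F Proof of Theorem 2

*Proof* By symmetry, consider $L$. Shift and scale the observations so that $X_{st}\in[0,R_s]$, with mean $\mu_s$ and variance $v_s$. Let $\bar y_s$ and $\hat v_s$ be the empirical mean and variance of the modified list $\mathbf y_s$, which has length $N_s=n_s+1$.

Given the data, $\sum_sT(\mathbf y_s)$ has mean $\sum_s\bar y_s$ and variance $\sum_s\hat v_s/(n_s+2)$. Its mean differs from the sum of the untrimmed sample means by at most $B$.

Put $u_s=n_s^{-1}\sum_t(X_{st}-\mu_s)^2$. At most $r_s+1$ entries are changed or added, and the sample mean has variance at most $R_s^2/n_s$. Hence $\mathbb E|\hat v_s-u_s|\le C(r_s+1)R_s^2/n_s$ for an absolute constant $C$. Consequently,

$$\mathbb E\Big|\sum_s\frac{\hat v_s}{n_s+2}-\sum_s\frac{u_s}{n_s}\Big|=O(B^2).$$

The variable $\sum_su_s/n_s$ has mean $\mathrm{se}^2$ and variance at most $\sum_sR_s^2v_s/n_s^3\le B^2\,\mathrm{se}^2$. The conditional variance of $\sum_sT(\mathbf y_s)$ is therefore $\mathrm{se}^2(1+o_P(1))$.

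Let $\Gamma_s=\sum_tE_{st}$ be the denominator of $T(\mathbf y_s)$. Given the data, it is independent of $T(\mathbf y_s)$. Consider

$$S=\sum_s\frac{\Gamma_s}{N_s}\big(T(\mathbf y_s)-\bar y_s\big)=\sum_{s,t}\frac{y_{st}-\bar y_s}{N_s}\,(E_{st}-1).$$

The conditional second moment of $S-\sum_s(T(\mathbf y_s)-\bar y_s)$ is at most $\sum_sR_s^2/N_s^2\le B^2$. Every coefficient in the last expression for $S$ has absolute value at most $B=o(\mathrm{se})$.

By Lyapunov's theorem, the conditional law of $\sum_s(T(\mathbf y_s)-\bar y_s)/\mathrm{se}$ converges in probability to the standard normal law. Its quantiles converge as well, which proves the claim. ∎

## G Proof of Theorem 3

*Proof* (a) Take $\lfloor\sqrt n/k\rfloor$ pilot observations in each state, and use them only to estimate the $v_s$. Allocate the remaining observations in proportion to the estimates of $\sqrt{v_s}$, with any rounding. If the estimates are undefined or all zero, allocate equally. Assumption 1 holds, and $n_s/n\to\sqrt{v_s}/V$ in probability. Thus $\sqrt n\,\mathrm{se}\to V$ and $B=O_P(1/n)$. Now apply Theorem 2 conditionally on the pilot sample.

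(b) Let $\zeta_s$ be the function which standardizes an observation of state $s$ to mean $0$ and variance $1$. It is bounded. For fixed $t$ and large $n$, multiply the law of each state by the density $1+t\zeta_s/\sqrt n$. This increases the target by $tV/\sqrt n$.

Whichever state is chosen next, the standardized observation has conditional mean $0$ and variance $1$ under the original laws. By the martingale central limit theorem [10], the log-likelihood ratio equals $tS_n-t^2/2+o_P(1)$, where $S_n$ is asymptotically standard normal. In particular, these alternatives are contiguous to the original laws, so the bound on the length holds under them with probability tending to one.

Take $c'>c$ and the alternatives $t_l=lc'/V$, for $l=1,\dots,M$. An interval of length at most $c/\sqrt n$ contains at most one of their targets. Hence the sum of the $M$ coverage probabilities is at most the expected maximum of the $M$ likelihood ratios, plus $o(1)$. These ratios are uniformly integrable by contiguity. With $\phi$ the standard normal density, we obtain

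$$M(1-\delta)\le\int\max_l\phi(u-t_l)\,du=1+(M-1)\Pr\big(|Z|\le c'/(2V)\big).$$

Letting $M\to\infty$ gives $c'\ge2zV$. Since $c'>c$ was arbitrary, $c\ge2zV$. ∎
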